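# The least stress in over-redundant cooperative manipulation via sampled communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A redundant team of robots must hold an object near a set point against bounded disturbances. The robots communicate once every $T$ seconds on average and rely on their own sensors in between. We determine how much internal stress is unavoidable. To every analytic mechanism and set of sensors we attach an order $\nu\in\{1,2,\dots,\infty\}$, defined by rank tests. We assume a generic set point, a small tolerance, a high force gain $1/\varepsilon$, and local laws of bounded amplitude and gain that are static between transmissions. For small $T$, the least worst-case stress is then of order $(T^2/(\varepsilon+T))^\nu$, and it is zero exactly when $\nu=\infty$. Periodic transmissions attain this order, and no event-triggered rule improves it. The lower bound extends to smooth dynamic controllers. In the kinematic model with $\nu\le2$ it extends to all causal controllers of bounded gain, and an example shows that this fails for $\nu=3$. Finally, we compute $\nu$ for the cable-suspended Fly-Crane. With position sensors it is 2 for four vehicles and 1 for five or more, and it is infinite if each vehicle also senses the plane of its cables.

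## I. INTRODUCTION

A load that is too heavy for one robot can be shared by several, through arms or cables. When the robots have more coordinates than the assembled system has degrees of freedom, not all their velocities are compatible. The incompatible part of their commands produces no motion and only stresses the object.

Internal forces, and load distributions that avoid them, are an established subject when the configuration is known [5]–[8]. Mobile robots, however, learn the full configuration only when a packet arrives. One option is to dispense with packets and coordinate through the object itself [4]. Another is to include the sampling in the design. This was done for non-redundant systems in [2], [3], and the choice of the sampling rate for cooperative carrying is studied in [9]. For over-redundant systems, Rossi, Tognon, Carli, Franchi and Schenato [1] showed that under high-gain force control the robots follow the projection of their commands onto the feasible velocities, and they designed stabilizing sampled controllers. Their stated aim was to show that communication improves disturbance rejection and reduces stress, but their theorems concern stability. To our knowledge, the least stress achievable at a given communication rate has not been determined.

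In this work we determine it, up to constant factors, for the model of [1] near a generic set point. Between two packets a disturbance can displace the system by an amount of order $\rho=T^2/(\varepsilon+T)$. Each robot sees only part of this displacement and corrects its command accordingly. The geometry fixes the first order $\nu$ at which the separate corrections cannot be made compatible. There are three contributions.

1. For local laws of bounded amplitude and gain that are static between packets, the least stress is of order $\rho^\nu$, and it is zero if $\nu=\infty$ (Theorem 1). The lower bound allows any transmission rule and packets of unlimited size.
2. Smooth dynamic laws do no better. In the kinematic model, no causal law of bounded gain does better if $\nu\le2$ (Theorem 2). For $\nu=3$, memory can remove the stress altogether (Proposition 3).
3. We find $\nu$ for the Fly-Crane [12] with any convex polygonal platform and four or more vehicles (Theorem 3). A fifth vehicle worsens the exponent, while one extra sensor per vehicle eliminates the stress.

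Our controller runs a copy of the model between packets, as in model-based networked control [10]. The use of differential identities to obstruct the representation of a function as a sum of functions of fewer variables is classical; see [11] for linear readings. The case $\nu=\infty$ uses the Riquier–Janet existence theorem [13], [14].

Section II gives the model and the problem. Section III defines $\nu$ and states the main theorem, whose two halves are proved in Sections IV and V. Section VI treats memory, Section VII treats the Fly-Crane, and Section VIII concludes.

## II. MODELING AND PROBLEM FORMULATION

### A. Kinematics and sensors

The configuration $q$ lies in a connected real-analytic manifold $\mathcal Q$ of dimension $m$. Robot $i=1,\dots,N$ has position $p_i=h_i(q)\in\mathbb R^{n_i}$, and $n=\sum n_i>m$. It continuously reads its own sensor $y_i=g_i(q)$. A robot with no sensor is called *blind*. A property is *generic* if it holds on an open dense subset of $\mathcal Q$.

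**Assumption 1.** The maps $h=(h_1,\dots,h_N)$ and $g_i$ are real analytic, and $h$ is an immersion at some point.

We work in coordinates near a generic set point $q^r$. There the Jacobian $A_q=\partial h/\partial q$ has full column rank and each $g_i$ has constant rank. After discarding readings that are functions of the others, which changes gains by a fixed factor, each $g_i$ is a submersion. We write
$$\Pi_q^\perp=I-A_qA_q^\dagger$$
for the orthogonal projection onto $\ker A_q^\top$.

### B. Dynamics and stress

As in [1], gravity is omitted and the robots apply the forces $F=-\alpha(\dot p-u)$, where $u=(u_1,\dots,u_N)$ is the commanded velocity. We add a disturbance force $\alpha w$. With $\varepsilon=1/\alpha$,
$$\varepsilon\big(\mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q\big)+A_q^\top A_q\dot q=A_q^\top(u+w).\tag{1}$$
The inertia matrix $\mathbf M$ is smooth and positive definite. The Coriolis matrix $\mathbf C$ is smooth and linear in $\dot q$, and $\dot{\mathbf M}-2\mathbf C$ is skew-symmetric. We allow $\varepsilon=0$, which gives the kinematic model $\dot q=A_q^\dagger(u+w)$. A *disturbance* is any measurable $w$ with $\|w(t)\|\le\delta$.

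The part of $F$ that does no work on any feasible motion is $\Pi_q^\perp F=\alpha\Pi_q^\perp u$. Accordingly, we call $\|\Pi^\perp_qu\|$ the *stress*. It is scaled in the same way as $w$.

### C. Problem formulation

A *strategy* consists of a scheduler and $N$ local laws. The scheduler is any rule that decides from $q|_{[0,t]}$ whether a broadcast occurs at time $t$. Time $0$ counts as a broadcast. Each broadcast gives all robots the whole past trajectory. Let $t_b$ be the time of the latest broadcast and $\mathcal I$ its content. Until Section VI the local laws are *static*:
$$u_i(t)=\kappa_i(t,y_i(t);\mathcal I),\qquad\|\kappa_i\|\le U,\tag{2}$$
where $\kappa_i$ is measurable in $t$ and $L$-Lipschitz in $y_i$. The dependence on $\mathcal I$ is unrestricted. The held commands of [1], [2] and the three architectures of [3] have this structure.

The system starts at rest at $q^r$. Let $\mathcal B_R$ be the ball of radius $R$ about $q^r$. A strategy is *admissible* if, for every disturbance:

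- the trajectory exists and stays in $\mathcal B_R$ for all $t\ge0$;
- the number of broadcasts in $[0,t]$ is finite, and is at most $t/T+o(t)$ as $t\to\infty$.

The stress $\sigma$ of a strategy is the supremum of $\|\Pi^\perp_{q(t)}u(t)\|$ over all times and disturbances. We seek the infimum $\sigma^*$ of $\sigma$ over admissible strategies.

## III. THE COORDINATION ORDER

A *local field* is a map of the form
$$X(q)=\big(X_1(g_1(q)),\dots,X_N(g_N(q))\big)\in\mathbb R^n.$$
For $d\ge0$, let $\mathcal S_d(q)$ be the space of $v\in\mathbb R^m$ for which some smooth local field satisfies
$$X(q)=A_qv,\qquad\Pi^\perp_{q+x}X(q+x)=O(\|x\|^{d+1}).$$
Constant fields show that $\mathcal S_0(q)=\mathbb R^m$.

These spaces are computed by linear algebra. Collect in a vector $\jmath$ the Taylor coefficients of order at most $d$ of all the $X_i$ at $g_i(q)$. The derivatives of $\Pi^\perp X$ at $q$ up to order $d$ form a vector $E_d(q)\jmath$, and $A^\dagger_qX(q)=P_d(q)\jmath$, for analytic matrices $E_d$ and $P_d$. Thus
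$$\mathcal S_d=P_d\ker E_d,\qquad\dim\mathcal S_d=\operatorname{rank}\begin{bmatrix}E_d\\P_d\end{bmatrix}-\operatorname{rank}E_d.$$
By analyticity and connectedness, each rank takes a single generic value.

**Definition 1.** The *coordination order* $\nu$ is the least $d$ such that $\mathcal S_d(q)\ne\mathbb R^m$ for generic $q$. If there is no such $d$, then $\nu=\infty$.

Set
$$\rho=\frac{T^2}{\varepsilon+T}.$$
This equals $T$ in the kinematic model, and is about $T^2/\varepsilon$ when inertia dominates.

**Theorem 1.** *Let Assumption 1 hold and let $q^r$ be generic. There is $K\ge2$ with the following property. Let $\delta>0$ and $U\ge K\delta$, and let $R>0$ be small enough in terms of $\delta$ and $U$. Then there are $c,C,T_0,\varepsilon_0>0$ such that, for all $0<T\le T_0$, $0\le\varepsilon\le\varepsilon_0$ and $L\ge K\delta$:*

1. *if $\nu<\infty$, then*
$$c\,\min\{\rho,1/L\}^\nu\le\sigma^*\le C\rho^\nu;$$
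2. *if $\nu=\infty$, some admissible strategy has zero stress.*

*The upper bounds are attained with periodic broadcasts.*

Thus $\sigma^*$ is of order $\rho^\nu$ whenever $L\le1/\rho$. A strategy that never communicates meets the rate constraint with $T=T_0$. Hence, for $\nu<\infty$ and fixed $L$, stress cannot be made small without communication, whereas it tends to zero as the communication rate grows.

**Remark 1 (Every order occurs).** Let a blind robot have position $(a,b)\in\mathbb R^2$ and command $(u^a,u^b)$. Let $d$ further robots have scalar positions with $p_1+\dots+p_d=b^{d+1}$, and let robot $j$ read $a+jb$. Zero stress means $\sum_j u_j=(d+1)b^du^b$. By the Vandermonde determinant, sums $\sum_jX_j(a+jb)$ include all polynomials of degree below $d$. The operator $\prod_j(\partial_b-j\partial_a)$ annihilates all such sums but not $b^d$. So $\nu=d$.

For a rigid body held at non-collinear points, with $y_i=p_i$, the familiar helicoidal fields $X_i=v+\omega\times p_i$ (cf. [5]) give $\nu=\infty$.

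The next lemma gives the two consequences of Definition 1 on which the proof rests.

**Lemma 1.** *For generic $q^r$ there are a closed ball $\mathcal U$ about $q^r$ and a constant $C_0$ such that the following hold.*

*(a) There are local fields $X(\cdot\,;\hat q,v)$, continuous in $\hat q\in\mathcal U$ and linear in $v\in\mathbb R^m$, with $X(\hat q;\hat q,v)=A_{\hat q}v$. Each $X_i$ has supremum and Lipschitz constant at most $C_0\|v\|$. For $q\in\mathcal U$,*
$$\|\Pi^\perp_qX(q;\hat q,v)\|\le C_0\|v\|\,\|q-\hat q\|^\nu,\tag{3}$$
*where the right side is read as zero if $\nu=\infty$.*

*(b) If $\nu<\infty$, there are a smooth unit vector $\xi(q)\in\mathbb R^m$ and smooth vectors $c_\beta(q)\in\mathbb R^n$ such that every smooth local field satisfies*
$$\xi^\top A^\dagger X=\sum_{|\beta|\le\nu}c_\beta^\top\,\partial^\beta(\Pi^\perp X)\quad\text{on }\mathcal U.\tag{4}$$

*Proof.* Let $\nu<\infty$, and take $\mathcal U$ on which the two ranks are constant for $d=\nu-1$ and $d=\nu$. Then $P_{\nu-1}$ maps the smooth bundle $\ker E_{\nu-1}$ onto $\mathbb R^m$. A smooth right inverse assigns to $(\hat q,v)$ polynomials $X_i$ of degree at most $\nu-1$, and Taylor's theorem gives (3).

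For (b), take a smooth unit vector $\xi\perp\mathcal S_\nu$. The row $\xi^\top P_\nu$ vanishes on $\ker E_\nu$, so it equals $(\xi^\top P_\nu E_\nu^\dagger)E_\nu$. This is (4), and $E_\nu^\dagger$ is smooth because the rank is constant.

Now let $\nu=\infty$. On a small connected open set choose analytic frames $(Z_{ij})_j$ of $\ker Dg_i$. Locally, the stress-free local fields are the solutions of
$$Z_{ij}X_i=0,\qquad\Pi^\perp X=0.$$
Let $a^\top X=0$ be a consequence of order zero of this system, in the sense of the Appendix, obtained with at most $d$ differentiations. Evaluate it at a generic $q$ on the fields that exhibit $\mathcal S_d(q)=\mathbb R^m$. This gives $a^\top A_q=0$. Hence the consequences of order zero are spanned by the rows of $\Pi^\perp$, which has rank $n-m$.

By Theorem 4, near a generic point there are $m$ analytic solutions with independent values. These values span the range of $A_{\hat q}$. Let $X(\cdot\,;\hat q,v)$ be the linear combination with value $A_{\hat q}v$ at $\hat q$.

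In both cases, compose $X_i$ with the projection onto a small closed ball about $g_i(q^r)$, and shrink $\mathcal U$. This makes the bounds on $X_i$ global. ∎

From now on $a_0=\max_{\mathcal U}\|A_q^\dagger\|$ and $T,\varepsilon\le1$. Constants $c,C$ may depend on the mechanism, the sensors, $q^r$, $\delta$ and $U$. Any other dependence is stated.

## IV. FEEDBACK CONTROLLER: UPPER BOUND ON THE STRESS

We first bound the effect of inertia uniformly in $\varepsilon$.

**Lemma 2.** *Consider a solution of (1) that starts at rest and stays in $\mathcal U$, with $\|u_i\|\le U$ and $\|w\|\le\delta$. Let $\zeta=q+\varepsilon(A_q^\top A_q)^{-1}\mathbf M\dot q$. Then, almost everywhere,*
$$\|\dot q\|+\varepsilon\|\ddot q\|\le C,\qquad\|\zeta-q\|+\|\dot\zeta-A_q^\dagger(u+w)\|\le C\varepsilon.$$
*Terms multiplied by $\varepsilon$ are omitted when $\varepsilon=0$.*

*Proof.* The case $\varepsilon=0$ is immediate. Otherwise,
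$$\frac\varepsilon2\frac{d}{dt}\big(\dot q^\top\mathbf M\dot q\big)=-\|A_q\dot q\|^2+(A_q\dot q)^\top(u+w).$$
The right side is negative whenever $\dot q^\top\mathbf M\dot q$ exceeds a constant independent of $\varepsilon$. So $\dot q$ is bounded, and (1) then bounds $\varepsilon\ddot q$. Differentiating $\zeta$ and using (1) gives $\dot\zeta=A_q^\dagger(u+w)+O(\varepsilon\|\dot q\|^2)$. ∎

The controller broadcasts the state at times $0,T,2T,\dots$. From the latest state, every robot computes the solution $\hat q(t)$ of (1) with $w=0$ under the continuous-time law $u=-kA_{\hat q}(\hat q-q^r)$ of [1]. It then applies
$$u_i(t)=X_i\big(y_i(t);\,\hat q(t),\,-k(\hat q(t)-q^r)\big),\qquad k=4a_0\delta/R.\tag{5}$$

**Proposition 1.** *Let $K=\max\{2,4a_0C_0\}$, let $U,L\ge K\delta$, and let $\mathcal B_R\subset\mathcal U$. For small $T$ and $\varepsilon$, the strategy (5) is admissible. Its stress is at most $C\rho^\nu$, and is zero if $\nu=\infty$. The constants may depend on $R$.*

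*Proof.* Consider the times up to the first exit of $q$ or $\hat q$ from $\mathcal B_R$. There $\|k(\hat q-q^r)\|\le4a_0\delta$, so (5) has amplitude and gain at most $K\delta$. Lemma 2 applies to $q$. It also applies to $\hat q$, viewed as a continuation of $q|_{[0,t_b]}$. The two have the same state at $t_b$, so
$$\|q-\hat q\|\le C\min\{T,T^2/\varepsilon\}\le2C\rho.\tag{6}$$
Hence $A_q^\dagger u=-k(\hat q-q^r)+O(\rho)$. For small $T$ and $\varepsilon$ this gives
$$\|\dot\zeta+k(\zeta-q^r)\|\le a_0\delta+C(\rho+\varepsilon)\le2a_0\delta.$$
It follows that $\|\zeta-q^r\|\le2a_0\delta/k=R/2$. Both $q$ and $\hat q$ therefore stay within $R/2+C(\rho+\varepsilon)\le3R/4$ of $q^r$, and no exit occurs. The stress bound follows from (3) and (6). ∎

The same proof works from rest at any point of $\mathcal B_{R/2}$. When $w=0$ we have $q=\hat q$, so (5) reproduces the continuous-time loop of [1] exactly, with no stress.

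## V. LOWER BOUND: STATIC LOCAL LAWS

Let $\nu<\infty$, and call $f=\xi(q)^\top A_q^\dagger u$ the *effort*. We show that a local field with small stress on a ball exerts little effort. We then show that an admissible strategy must exert a definite effort at some instant when the configuration could be anywhere in such a ball.

**Lemma 3.** *Let $B\subset\mathcal U$ be a ball with center $q$ and radius $r\le1$. Let $X$ be a local field whose components $X_i$ are $L$-Lipschitz and bounded by $U$. For every $G\in C^\nu(B,\mathbb R^n)$,*
$$|\xi(q)^\top A_q^\dagger X(q)|\le C\Big(r^{-\nu}\operatorname*{avg}_B\|\Pi^\perp(X+G)\|+(1+L)r+\|G\|_{C^\nu}\Big).$$

*Proof.* By mollifying the $X_i$, we may assume that they are smooth. Take a smooth probability density $\varphi$ compactly supported in $B$, with $|\partial^\beta\varphi|\le Cr^{-m-|\beta|}$, and integrate (4) against it. The left side differs from its value at $q$ by at most $C(1+L)r$. On the right side write $X=(X+G)-G$, and integrate by parts in the terms containing $X+G$. ∎

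Let $\xi_r=\xi(q^r)$, and define a constant push $w^0$ and a number $b>0$ by
$$w^0=\frac\delta2\,\frac{A_{q^r}\xi_r}{\|A_{q^r}\xi_r\|},\qquad4b=\xi_r^\top A_{q^r}^\dagger w^0.$$
By Lemma 2, whenever $q\in\mathcal B_R$ and $w=w^0$,
$$\xi_r^\top\dot\zeta\ge4b-|f|-C_1(R+\varepsilon).\tag{7}$$
Under any disturbance, $\xi_r^\top\dot\zeta\ge-C_2$ for some $C_2>0$. Neither constant depends on $R$.

Fix $R_0$ and $\varepsilon_0$ with $C_1(R_0+\varepsilon_0)\le b$ and $\mathcal B_{2R_0}\subset\mathcal U$, and assume $R\le R_0$ and $\varepsilon\le\varepsilon_0$. Set
$$\theta=\frac{b}{2(2b+C_2)},\qquad\tau=\theta^2T.$$

**Lemma 4.** *For every admissible strategy there are a disturbance $\bar w$, with trajectory $\bar q$, and a time $t^*\ge\tau$ such that:*

1. *$\bar w=w^0$ on $(t^*-\tau,t^*]$;*
2. *no disturbance that agrees with $\bar w$ up to $t^*-\tau$ causes a broadcast in $(t^*-\tau,t^*]$;*
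3. *the effort along $\bar q$ satisfies $|f(t^*)|>b$.*

*Proof.* Divide time into consecutive blocks $(s,s+\theta T]$ and construct $\bar w$ block by block. If some continuation of the disturbance causes a broadcast in the next block, use it on that block. Otherwise call the block *silent* and use $w^0$.

By the rate constraint, the blocks that are not silent occupy a set of upper density at most $\theta$. The first $\tau$ time units of all blocks occupy a set of density $\theta$. Suppose that $|f|\le b$ at all remaining times. Then (7) gives $\xi_r^\top\dot\zeta\ge2b$ at those times, and so
$$\liminf_{t\to\infty}\frac{\xi_r^\top\zeta(t)}t\ge2b(1-2\theta)-2\theta C_2=b.$$
This is impossible because $\zeta$ is bounded. So $|f(t^*)|>b$ at a time $t^*$ that lies at least $\tau$ after the start of a silent block. ∎

**Lemma 5.** *There is $c_1>0$ with the following property. Let $e:[0,t^*]\to\mathbb R^m$ be Lipschitz, with Lipschitz derivative if $\varepsilon>0$, and let it vanish up to $t^*-\tau$. If*
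$$\varepsilon\|\ddot e\|_\infty+\|\dot e\|_\infty+(1+L)\|e\|_\infty\le c_1,\tag{8}$$
*then $\bar q+e$ is the closed-loop trajectory on $[0,t^*]$ under some disturbance, and it has no broadcast in $(t^*-\tau,t^*]$.*

*Proof.* Take $c_1\le\min\{1,R_0\}$ and put $q=\bar q+e$. On the window $(t^*-\tau,t^*]$, let $u$ be the command that the local laws produce along $q$ in the absence of a broadcast. Set
$$\varrho=\varepsilon(\mathbf M\ddot q+\mathbf C\dot q)+A_q^\top A_q\dot q-A_q^\top(u+w^0).$$
This residual vanishes for $e=0$. By Lemma 2 for $\bar q$ and the gain bound, $\|\varrho\|$ is at most $C$ times the left side of (8).

For small $c_1$, the signal $w=w^0+(A_q^\dagger)^\top\varrho$ therefore has norm at most $\delta$, and $q$ solves (1) with it. Apply $\bar w$ before the window and $w$ on it. No broadcast occurs in the window by Lemma 4, so by uniqueness the trajectory is $q$. ∎

**Proposition 2.** *Every admissible strategy of the form (2) has $\sigma\ge c\min\{\rho,1/L\}^\nu$.*

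*Proof.* On the window take $e(t)=\phi(t)x$, where $\phi(t)=(1-(t^*-t)/\tau)^2$ and $x\in\mathbb R^m$. The left side of (8) is at most $C(1/\rho+L)\|x\|$. So (8) holds for $\|x\|\le r=c_2\min\{\rho,1/L\}$ if $c_2$ is small.

Every point within distance $r$ of $\bar q(t^*)$ is thus reached at time $t^*$ with the same $\mathcal I$. The local field $X_i=\kappa_i(t^*,\cdot\,;\mathcal I)$ consequently has stress at most $\sigma$ on this ball. Lemma 3 with $G=0$ gives
$$b\le C\big(\sigma r^{-\nu}+(1+L)r\big).$$
For small $c_2$ the last term contributes at most $b/2$. ∎

Propositions 1 and 2 prove Theorem 1.

**Remark 2 (A bound on the gain is needed).** Let $\varepsilon=0$, $y_i=p_i$ and $p^r=h(q^r)$. Near $q^r$ we have $\|\Pi^\perp_q(p-p^r)\|\le C\|p-p^r\|^2$. Under $u=-L(p-p^r)$, the distance $\|p-p^r\|$ decreases whenever its tangential part exceeds $\delta/L$. For large $L$ it therefore stays below $2\delta/L$, and the stress is $O(1/L)$ with no communication. If moreover $\nu=1$, then $\sigma^*$ is of order $\min\{T,1/L\}$ throughout the range of Theorem 1.

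## VI. LOWER BOUND: LOCAL LAWS WITH MEMORY

We keep $\|u_i\|\le U$ and consider two classes of laws with memory.

A *smooth dynamic* law has the form
$$u_i=\kappa_i(t,\chi_i,y_i;\mathcal I),\qquad\dot\chi_i=\lambda_i(t,\chi_i,y_i;\mathcal I).$$
The state $\chi_i$ is reset to a function of $\mathcal I$ at each broadcast. The derivatives of $\kappa_i$ and $\lambda_i$ in $(\chi_i,y_i)$ of orders $1$ to $\nu+1$ have operator norm at most $L$.

A *finite-gain* law is any map $u_i(t)=\kappa_i(t,y_i|_{[t_b,t]};\mathcal I)$, measurable in $t$, such that for all continuous readings $y,y'$,
$$\|\kappa_i(t,y;\mathcal I)-\kappa_i(t,y';\mathcal I)\|\le L\|y-y'\|_\infty.\tag{9}$$
No smoothness or finite-dimensional realization is required.

**Theorem 2.** *In the setting of Theorem 1, let $\nu<\infty$ and fix $L$. There is $c>0$, depending on $L$, such that for small $T$ every admissible strategy has $\sigma\ge c\rho^\nu$ in each of the following cases:*

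1. *the local laws are smooth dynamic;*
2. *the local laws have finite gain, $\varepsilon=0$ and $\nu\le2$.*

*Proof.* Constants may now depend on $L$. Lemma 4 uses only causality and the bound $U$. Lemma 5 uses (9) only for readings that differ on the window. Smooth dynamic laws satisfy this with $4L$ in place of $L$ when $L\tau\le1$, by Gronwall's inequality. So both lemmas apply.

**Case 1.** Use the perturbations $\phi(t)x$ of Proposition 2, with $\|x\|\le r=c\rho$. Let $\chi(x)$ be the resulting controller state at $t^*$. The readings $g_i(\bar q+\phi x)$ have bounded derivatives in $x$, and the window has length $\tau$. The variational equations therefore give $\|\chi-\chi(0)\|_{C^\nu}\le C\tau$.

Thus $u(t^*)=X+G$, where $X_i=\kappa_i(t^*,\chi_i(0),\cdot\,;\mathcal I)$ and $\|G\|_{C^\nu}\le C\tau$. Lemma 3 gives $b\le C(\sigma r^{-\nu}+r+\tau)$, which proves the claim for small $T$.

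**Case 2.** Here the shape of a robot's past reading reveals, at second order, something about the motion of the other robots. We perturb at many time scales and find one at which the laws are almost insensitive to this shape.

Measure time backwards by $s=t^*-t\in[0,\tau]$, and put $q^*=\bar q(0)$. Write $\kappa_i[y]$ for the command at $t^*$ when the reading on the window is $y$. Fix an integer $J\ge2$. Constants $C$ and the symbol $O(\cdot)$ are independent of $J$, while $o(\cdot)$ refers to $T\to0$ with $J$ fixed.

*Step 1: a family of trajectories.* Let $\tau_j=J^{1-j}\tau$. Let $\phi_j$ equal $1$ on $[0,\tau_j/2]$, vanish beyond $\tau_j$, and be affine in between. For $x=(x_1,\dots,x_J)$ with $\|x_j\|\le r_j=c_1\tau_j/4$, set
$$q_x=\bar q+\sum_{j=1}^J\phi_jx_j.$$
Define the scalar profiles
$$\psi_{j0}=\phi_j-\phi_j^2,\qquad\psi_{jl}(s)=\phi_j(s)\,\frac{\bar q^{\,l}(\max\{s,\tau_{j+1}\})-\bar q^{\,l}(\tau_{j+1})}{\tau_j},$$
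where $\bar q^{\,l}$, $l=1,\dots,m$, are the coordinates of $\bar q$. They are bounded by $C$, are $C/\tau_j$-Lipschitz, and vanish outside $(\tau_{j+1},\tau_j)$.

Put $\eta_z=\sum_{j,l}\psi_{jl}z_{jl}$ with $z_{jl}\in\mathbb R^m$. Let $\mathcal Z$ be the cube on which all coordinates of $z$ have modulus at most $\tau^{3/2}$.

The derivatives of the $\phi_j$ have essentially disjoint supports. So for small $T$, Lemma 5 applies to $q_x+\eta_z$ for every $z\in\mathcal Z$. This path ends at $q_x(0)$, and its reading is $g_i(q_x)+Dg_i(q^*)\eta_z+O(\tau^{5/2})$. Define
$$\Phi_i(x,z')=\operatorname*{avg}_{z\in\mathcal Z}\ \kappa_i\big[g_i(q_x)+Dg_i(q^*)\eta_{z+z'}\big].$$
Then (9) gives
$$\|\Pi^\perp_{q_x(0)}\Phi(x,0)\|\le\sigma+o(\tau^2).\tag{10}$$

*Step 2: an insensitive scale.* Write $z'_j=(z'_{jl})_l$. Profiles with different $j$ have disjoint supports, so $\Phi$ is $C$-Lipschitz in $z'$ for the norm $\max_j\|z'_j\|$. As an average of a Lipschitz map over a cube, it is differentiable in $z'$. Its derivative is Lipschitz with constant $C_J\tau^{-3/2}$, where $C_J$ depends on $J$.

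By duality, the numbers $\mu_j(x)=\|\partial_{z'_j}\Phi(x,0)\|$ satisfy $\sum_j\mu_j(x)\le C$. Averaging over $x$, we find an index $j$ and values of the other $x_{j'}$ such that
$$\operatorname*{avg}_{\|x_j\|\le r_j}\mu_j\le C/J.\tag{11}$$
Fix them. Let $q^0$ be the path $q_x$ with $x_j=0$, and put $q^\circ=q^0(0)$.

*Step 3: a static field.* Define
$$X_i(y)=\operatorname*{avg}_{z\in\mathcal Z}\ \kappa_i\big[g_i(q^0)+\phi_j\cdot(y-g_i(q^\circ))+Dg_i(q^*)\eta_z\big].$$
These maps are $L$-Lipschitz and bounded by $U$. Also, $X(q^\circ)$ differs by $O(\tau)$ from the command at $t^*$ along $\bar q$.

Take $y=g_i(q^\circ+x_j)$. The difference
$$g_i(q^0)+\phi_j\cdot(y-g_i(q^\circ))-g_i(q_x)$$
vanishes for $s\ge\tau_j$. For $s\le\tau_j$, with $H=D^2g_i(q^\circ)$, it equals
$$\tfrac12(\phi_j-\phi_j^2)H(x_j,x_j)-\phi_jH\big(q^0(s)-q^\circ,x_j\big)+O(\tau_j^3).$$
On this interval $q^0(s)-q^\circ=\bar q(s)-\bar q(0)+O(\tau_{j+1})$. The difference is therefore a combination of the $\psi_{jl}$ with coefficients $O(\tau_j^2)$, up to an error $O((1/J+\tau)\tau_j^2)$.

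Since $Dg_i(q^*)$ is onto, this combination equals $Dg_i(q^*)\eta_{z'}$ for some $z'=O(\tau_j^2)$ supported in block $j$. The vector $z'$ may depend on $i$ and $x$. By (9) and Step 2,
$$\|X(q^\circ+x_j)-\Phi(x,0)\|\le\big(C\mu_j+C/J+o(1)\big)\tau_j^2.$$
Together with (10) and (11), this bounds the average stress of $X$ on the ball of radius $r_j$ about $q^\circ$ by $\sigma+(C/J+o(1))\tau_j^2$. Since $\nu\le2$ and $q^\circ=q^*+O(\tau)$, Lemmas 3 and 4 give
$$b\le C\sigma\tau_J^{-\nu}+C/J+o(1).$$
Choose $J$ large and then $T$ small. This yields $\sigma\ge cT^\nu$. ∎

The restriction $\nu\le2$ cannot be removed.

**Proposition 3.** *There is a polynomial mechanism with $\nu=3$ for which, with $\varepsilon=0$ and suitable fixed $U$ and $L$, an admissible finite-gain strategy has zero stress for all small $T$.*

*Proof.* For $a\in\mathbb R^9$, with indices modulo 9, let
$$V=\sum_ia_ia_{i+1}+V_3,\qquad V_3=a_1a_4a_7+a_2a_5a_8+a_3a_6a_9,$$
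and put $b_i=\partial V/\partial a_i$. A blind robot has position $(a,s)\in\mathbb R^{10}$ and command $(u^a,u^s)$. Nine further robots have scalar positions with $p_1+\dots+p_9=sV(a)$, and robot $i$ reads $(a_i,b_i,s)$. The stress vanishes exactly when
$$\sum_iu_i=V(a)u^s+s\sum_ib_iu^a_i.\tag{12}$$

We first show that $\nu\le3$. If $\mathcal S_3=\mathbb R^m$ at a point, take $u^a=0$ and $u^s=1$ and freeze $s$. Then $V$ agrees there to third order with a sum of cubic polynomials in the pairs $(a_i,b_i)$. So it suffices to show that the third-order Taylor polynomials of
$$1,\qquad V,\qquad a_i^jb_i^l\quad(1\le j+l\le3)$$
are linearly independent at $a=0$, since they then remain so nearby.

Put $e_i=a_{i-1}+a_{i+1}$. Without changing the span, replace the entry $b_i$ by $b_i-e_i=a_{i+3}a_{i+6}$, and the entry $V$ by $\sum a_ib_i-2V=V_3$. The lowest-order terms are then $1$, the $a_i$, and
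$$a_{i+3}a_{i+6},\ e_i^2,\ a_ie_i,\ a_i^2;\qquad V_3,\ a_ie_i^2,\ e_i^3,\ a_i^2e_i,\ a_i^3.$$
The quadratics are independent: compare in turn the coefficients of $a_{i+3}a_{i+6}$, $a_{i-1}a_{i+1}$, $a_ia_{i+1}$ and $a_i^2$, using in the third step that 9 is odd. For the cubics, compare in turn those of $a_1a_4a_7$, $a_{i-1}a_ia_{i+1}$, $a_{i-1}^2a_{i+1}$, $a_i^2a_{i+1}$ and $a_i^3$. Hence $\nu\le3$.

Now take $\hat q$ as in Section IV, put $\hat u=-kA_{\hat q}(\hat q-q^r)$, and mark quantities along $\hat q$ with hats. The blind robot applies $(\hat u^a,\hat u^s)$, and robot $i$ applies
$$u_i=\hat u_i+(sb_i-\hat s\hat b_i)\hat u_i^a+\hat u^s\int_{t_b}^t\big(b_i\,da_i-\hat b_i\,d\hat a_i\big).$$
The nine integrals add up to $V(a)-V(\hat a)$, so (12) holds.

Integration by parts gives (9), with a constant independent of $T$, on readings that obey the position and speed bounds of Lemma 2. Extend each law to all readings with the same Lipschitz constant, and saturate it at $U=2K\delta$. Along trajectories $u=\hat u+O(T)$, so the saturation is inactive and the proof of Proposition 1 gives admissibility. Finally, Theorem 2 excludes $\nu\le2$. ∎

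## VII. APPLICATION TO THE FLY-CRANE

Let the platform be a strictly convex planar polygon with $N\ge4$ sides. Vehicle $i$ is tied to the two ends of side $i$ by taut cables of equal length, each longer than half the side. In the platform frame it moves on a circle $c_i(q_i)$, centered at the midpoint of that side, whose axis is the line $\ell_i$ of the side. With platform pose $\gamma\in SE(3)$,
$$p_i=\gamma\,c_i(q_i),\qquad n=3N,\qquad m=N+6.$$
The case $N=4$ has the dimensions $n=12$ and $m=10$ of the example in [1]. The vector $a_i=\partial p_i/\partial q_i$ is normal to the plane of the two cables.

**Theorem 3.** *For every such platform, the coordination order is as follows.*

| Reading $y_i$ | $N=4$ | $N\ge5$ |
|---|---|---|
| none, or the cable angle $q_i$ | $1$ | $1$ |
| the position $p_i$ | $2$ | $1$ |
| $p_i$ and the cable-plane normal $a_i$ | $\infty$ | $\infty$ |

All finite entries are at most 2. By Theorem 2, in the kinematic model they are the optimal exponents among all finite-gain strategies.

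The proof needs some line geometry. Represent points of the platform frame by homogeneous coordinates in $\mathbb R^4$, and wrenches by elements of $\Lambda^2\mathbb R^4\cong\mathbb R^6$. A force along the line through $o$ and $o'$ is a multiple of $o\wedge o'$. The cables of vehicle $i$ span the plane of wrenches
$$W_i(q_i)=\{o\wedge c_i(q_i):o\in\ell_i\}.$$
Let $\widehat W_i$ be spanned by the two cable wrenches and their derivatives in $q_i$. Let $\Delta_{ijk}$ be the determinant of the six cable wrenches of three distinct vehicles $i,j,k$. Write $\partial_i=\partial/\partial q_i$.

**Lemma 6.** *At a generic configuration:*

*(a) every $\Delta_{ijk}$ is nonzero;*

*(b) $\mathbb R^6=W_j\oplus\widehat W_4$ for $j\ne4$;*

*(c) $\partial_1(\Delta_{124}/\Delta_{134})\ne0$.*

*Proof.* By analyticity, it suffices to verify each nonvanishing condition at one configuration.

Let $\mathcal P\subset\mathbb R^4$ represent the platform plane. Circle $i$ crosses it at two points $c_i^\pm$, which span the perpendicular bisector $\ell_i^\perp$ of side $i$. Let $o_{jk}=\ell_j\cap\ell_k$, possibly at infinity. By convexity $o_{jk}$ is not the midpoint of side $j$. It therefore lies outside the plane of circle $j$, and *no plane through $o_{jk}$ contains circle $j$*.

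Suppose that $c_i=c_i^\pm$ and that $c_j,c_k\notin\mathcal P$. We claim that
$$\Delta_{ijk}=0\iff c_i,\ c_j,\ c_k,\ o_{jk}\text{ are coplanar}.\tag{13}$$
Indeed, $W_i=c_i\wedge\mathcal P$. Scale $c_j$ and $c_k$ so that $c_j-c_k\in\mathcal P$. For $o\in\ell_j$ and $o'\in\ell_k$, the wrench $o\wedge c_j-o'\wedge c_k$ lies in $\Lambda^2\mathcal P$ exactly when $o=o'$. So $\Delta_{ijk}=0$ exactly when $o_{jk}\wedge(c_j-c_k)\in c_i\wedge\mathcal P$, which is (13).

(a) Choose $c_i^\pm\ne o_{jk}$ and $c_k\notin\mathcal P$. Then choose $c_j\notin\mathcal P$ outside the plane through these three points, and apply (13).

(b) The tangent line to circle 4 is skew to $\ell_4$, and $\widehat W_4$ is the wedge of these two lines. It has dimension 4, and a line whose wrench lies in it meets both of them. Let $c_j\notin\mathcal P$. If a nonzero $o\wedge c_j\in W_j$ lies in $\widehat W_4$, then $o=o_{j4}$, and $c_j$ lies in the plane through $o_{j4}$ and the tangent line. A generic $c_j$ avoids this plane.

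(c) By convexity, $o_{24}$ and $o_{34}$ are distinct points of $\ell_4$, and $\ell_4\ne\ell_1^\perp$. After exchanging the labels 2 and 3 if necessary, $o_{34}\notin\ell_1^\perp$. Choose the sign so that $c_1^+\ne o_{24}$.

Tilt the platform plane slightly about the line $c_1^+o_{34}$. This line is neither $\ell_3^\perp$ nor $\ell_4^\perp$, so the tilted plane meets circles 3 and 4 at points $c_3,c_4\notin\mathcal P$. The cones (or cylinders) of revolution that project these circles from $o_{34}$ have different axes, so they share at most four lines. Hence $c_3,c_4,o_{34}$ span the tilted plane for all but finitely many tilts.

By (13), $\Delta_{134}$ then vanishes at $c_1^+$ but not at $c_1^-$. As in (a), choose $c_2$ so that $\Delta_{124}\ne0$ at $c_1^+$. The two determinants are thus linearly independent analytic functions of $q_1$, and their ratio is not constant. ∎

*Proof of Theorem 3.* Work at a generic configuration $q^0$, with pose $\gamma^0$. By Lemma 6(a), a velocity that leaves three vehicles at rest leaves the platform at rest. In particular, Assumption 1 holds.

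*Third row.* The local fields $X_i=v+\omega\times p_i+z_ia_i$, with constant $v,\omega,z_i$, are stress-free everywhere and realize every feasible velocity. So $\nu=\infty$.

*First row.* A rigid rotation of the whole system leaves the readings unchanged, and acts on the range of $A$ by rotating every block. If $\partial_1\in\mathcal S_1(q^0)$, differentiating along such rotations shows that $(\omega\times a_1,0,\dots,0)$ is a feasible velocity for every $\omega$. But the only feasible velocities of this form have first block parallel to $a_1$. So $\nu=1$.

*Second row, $\nu\ge2$ for $N=4$.* Write $A=A_{q^0}$. An element of $\ker A^\top$ is a family of cable forces with zero resultant. By Lemma 6(a), it vanishes if its $i$th block does. Equivalently, $\Pi^\perp_{q^0}$ maps the $i$th block of $\mathbb R^{12}$ onto $\ker A^\top$.

Given $v$, we have $\Pi^\perp_{q^0+x}Av=Bx+O(\|x\|^2)$, where $B$ takes values in $\ker A^\top$. Since $A$ is injective, $Bx=\sum_iB_i(Ax)_i$ for linear maps $B_i$ into $\ker A^\top$. By the surjectivity just shown, the matrix $K_i$ in
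$$X_i=(Av)_i+K_i\big(p_i-h_i(q^0)\big)$$
can be chosen to cancel $B_i$. Thus $\mathcal S_1=\mathbb R^m$.

*Second row, upper bounds.* Let $d=2$ if $N=4$, and $d=1$ if $N\ge5$. Suppose that a local field $X$ exhibits $\partial_1\in\mathcal S_d(q^0)$. Write $O_j$ for smooth terms that are $O(\|q-q^0\|^j)$. The vector field $Z=A^\dagger_qX$ satisfies
$$Zp_i=X_i(p_i)+O_{d+1}.\tag{14}$$
Write $Z=Y+\sum_iz_i\partial_i$, with $Y$ tangent to $SE(3)$. At $q^0$ we have $Y=0$, $z_1=1$, and $z_i=0$ for $i\ne1$.

For $j\ne i$, applying $\partial_j$ to (14) gives $(\partial_jY)p_i+(\partial_jz_i)a_i=O_d$. Taking components along the cables shows that $W_i$ annihilates $\partial_jY$ up to $O_d$. By Lemma 6(a), $\partial_jY=O_d$. Freezing the angles in $Y$ therefore preserves (14), and we may assume that $Y$ is a vector field on $SE(3)$.

Regard wrenches as left-invariant 1-forms on $SE(3)$. Define a linear map $\Gamma$ of $\mathbb R^6$ by letting $\Gamma\omega$ be the value at $\gamma^0$ of the Lie derivative $\mathcal L_Y\omega$.

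By (14), $\mathcal L_Z$ preserves the span of the three forms $dp_i$ up to $O_d$. The elements of this span with no $dq_i$ component form $W_i(q_i)$. For a section $\omega(q_i)$ of $W_i$, we have $\mathcal L_Z\omega=z_i\omega'+\Gamma\omega$ at $\gamma=\gamma^0$, and this form has no $dq_i$ component. Hence
$$z_i\omega'+\Gamma\omega\in W_i(q_i)+O_d\qquad\text{at }\gamma=\gamma^0.\tag{15}$$

At $q^0$, this says that $\Gamma W_i\subset W_i$ for $i\ne1$. Let $\mu_i$ be the trace of $\Gamma$ on $W_i$. If $N\ge5$, put $H=W_4+W_5$. If $N=4$, put $H=\widehat W_4$, which is $\Gamma$-invariant by differentiating (15) in $q_4$. In both cases $H$ is $\Gamma$-invariant, and by Lemma 6 it is a complement of both $W_2$ and $W_3$. Therefore $\mu_2=\mu_3$.

For $i=1$, (15) shows that the $6\times2$ matrix $\Omega$ of cable wrenches of vehicle 1 satisfies $\Omega'=-\Gamma\Omega+\Omega S$ at $q^0$, for some $2\times2$ matrix $S$. Multilinearity of the determinant gives
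$$\partial_1\Delta_{1j4}=(\operatorname{tr}S-\operatorname{tr}\Gamma+\mu_j+\mu_4)\,\Delta_{1j4},\qquad j=2,3.$$
Since $\mu_2=\mu_3$, this contradicts Lemma 6(c). Hence $\nu\le d$. ∎

## VIII. CONCLUSIONS

Near a generic set point, the coordination order fixes how fast stress can decrease with the communication rate under static or smooth dynamic local laws of bounded gain. For the Fly-Crane it shows that the number of vehicles and the choice of sensors change the exponent itself.

The results are local, assume exact readings and broadcasts without delay, and do not give optimal constants. For general finite-gain laws we have proved a matching lower bound only when $\varepsilon=0$ and $\nu\le2$. Proposition 3 shows that for $\nu\ge3$ such laws require a different invariant.

## APPENDIX: THE RIQUIER–JANET THEOREM

Consider finitely many linear homogeneous partial differential equations for $X:\mathcal O\to\mathbb R^n$, with analytic coefficients on a connected open set $\mathcal O\subset\mathbb R^m$. Let $\mathbb K$ be the field of quotients of analytic functions on $\mathcal O$. A *consequence* is a finite $\mathbb K$-linear combination of the equations and their derivatives. It has *order zero* if it contains no derivative of $X$.

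**Theorem 4** ([13], [14]). *Suppose that the consequences of order zero form a $\mathbb K$-space of dimension $s$. Then near a generic $q\in\mathcal O$ there are $n-s$ analytic solutions whose values at $q$ are linearly independent.*

This is the linear case of the classical theory. Janet's algorithm, with an orderly Riquier ranking, gives an equivalent finite passive orthonomic system with exactly $s$ leaders of order zero. Away from the zeros of finitely many denominators, Riquier's existence theorem applies. It gives an analytic solution in which the other $n-s$ unknowns take prescribed values at $q$ and all remaining parametric derivatives vanish.
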